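\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\rank}{\operatorname{rank}}

\title{Minimal Sets of Equations for the Abnormal Minimizers\\ of Analytic Nonholonomic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a real-analytic, bracket-generating system with $n$ coordinates, $m\ge1$ nonholonomic constraints, and a cost that is quadratic and strictly convex in the controls. We show that, on a compact set of states, every optimal trajectory missed by the Boltzmann-Hamel equations solves one of finitely many further systems, locally on an open dense set of times. These systems have at most $2n-3$ first order equations for kinematic control and at most $4n-2m-5$ for dynamic control. Both bounds are attained for all $m\ge1$ and $n\ge m+2$.
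\end{abstract}

\section{INTRODUCTION}

\subsection{Overview}

The equations of an optimal control problem should be few in number, and no optimal trajectory should escape them. For a system with $n$ coordinates and $m$ nonholonomic constraints, Maruskin and Bloch \cite{MB} used quasi-velocities to meet the first demand. Their Boltzmann-Hamel equations consist of $2n$ first order equations when the velocities are controlled (the kinematic problem) and $4n-2m$ when the forces are controlled (the dynamic problem). The second demand is not met. These equations describe the normal extremals, and Montgomery \cite{Mo} showed that an optimal trajectory need not be normal. We will see that this already happens for the falling rolling disc of \cite{MB}, with the cost used there.

The missing trajectories are abnormal. Their multiplier rule does not involve the cost, and its solutions may depend on arbitrary functions. It yields a determined differential equation under nondegeneracy conditions, as for regular extremals in rank two \cite{LS}, \cite{DZ} or for generic systems \cite{CJT}. Without such conditions, the main general result is Sussmann's theorem \cite{Su} that the minimizers of an analytic sub-Riemannian metric are analytic on an open dense set of times; see also \cite{BPR}. They can fail to be smooth \cite{Ch}, and they can branch at an interior point \cite{RSS}. Sussmann's method is to adjoin the multipliers to the state and apply the multiplier rule again. The number of variables may double in each of up to $n-m$ rounds, and we know of no earlier general bound that is linear in $n$.

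This paper determines the exact worst case. Assume that the data are analytic, the constraints are bracket generating, and the cost is quadratic and strictly convex in the controls. On each compact set of states we obtain a finite list of systems such that every abnormal optimal trajectory solves a member of the list near each time in an open dense set. Each member has at most $2n-3$ equations in the kinematic problem (Theorem \ref{thm:kin}) and at most $4n-2m-5$ in the dynamic problem (Theorem \ref{thm:dyn}). No genericity or Legendre condition is imposed on the abnormal extremals, and both bounds are attained for all possible $n$ and $m$. We also confirm that the normal extremals always need their full $2n$ or $4n-2m$ equations (Theorem \ref{thm:normal}). The exceptional times cannot be dispensed with: we give a dynamic problem in which the optimal trajectories between two fixed states contain an infinite dimensional torus.

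The main new step is Theorem \ref{thm:key}. If a family of trajectories has more effective parameters than its endpoints can detect, then averaging two of its members shows that its generic member is not optimal. This removes the surplus multipliers, however many rounds were used to produce them. The argument applies to any analytic control-affine problem with such a cost, and gives at most $2N$ equations for $N$ states (Corollary \ref{cor:general}).

\subsection{Conventions}

For nonholonomic systems we keep the indices of \cite{MB}, summing over repeated ones: $\sigma$ labels the constrained directions $1,\dots,m$, capital letters label the free directions $m+1,\dots,n$, and $i,j,l$ label all directions. Analytic means real-analytic.

A set or map is \emph{tame} if it is globally subanalytic. The restriction of an analytic function to a relatively compact box is tame. We use the following facts from \cite{DM}.
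\begin{itemize}
\item Tame sets are preserved by Boolean operations, closure, and images and preimages under tame maps. Derivatives of tame maps are tame.
\item A tame set has finitely many connected components. Its dimension is not raised by closure or by tame maps.
\item The domain of a tame map splits into finitely many \emph{cells} on which the map is analytic. A cell of dimension $k$ is a connected, locally closed, tame analytic submanifold that some coordinate projection maps diffeomorphically onto an open subset of $\R^k$.
\item A tame subset of $\R^k\times\R^{k'}$ with countable fibers over $\R^k$ is a finite union of graphs of tame maps.
\end{itemize}
These four facts also hold for semialgebraic sets. When the data are polynomial, ``tame'' may therefore be read as ``semialgebraic'' throughout.

\section{QUASI-VELOCITIES AND EXTREMALS}

This section puts the two control problems into a common form, explains how equations will be counted, and treats the normal extremals.

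\subsection{The Two Control Problems}

Let $Q$ be the configuration manifold. Locally, choose a frame $X_1,\dots,X_n$ and define quasi-velocities by $\dot q=u^iX_i$, in such a way that the constraints read $u^\sigma=0$. The Hamel coefficients are given by $[X_i,X_j]=\gamma^l_{ij}X_l$. Our hypothesis on nonholonomic problems is the following.
\begin{itemize}
\item[(H)] All data are analytic, $m\ge1$, and the $X_I$ together with their iterated brackets span $TQ$. The cost integrand is a polynomial of degree two in the controls, with positive definite quadratic part.
\end{itemize}
Note that (H) forces $n-m\ge2$.

In the kinematic problem the state is $q$ and the controls are the $u^I$. In the dynamic problem the state is $(q,u^I)$ and the controls are the $n-m$ generalized forces along the $X_I$. Since the kinetic energy is positive definite, these forces are an invertible affine function of the quasi-accelerations $a^I=\dot u^I$, so we may take the $a^I$ as controls. Both problems then have the form
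\begin{equation}\label{eq:problem}
\dot x=f(x,w)=f_0(x)+\sum_{i=1}^r w^if_i(x),\qquad J=\int L(x,w)\,dt ,
\end{equation}
with $r=n-m$ controls and with $N=n$ or $N=2n-m$ states.

\begin{definition}
A \emph{problem of rank $r$} consists of tame analytic data \eqref{eq:problem} on a connected open tame set $M\subset\R^N$, where $f_1,\dots,f_r$ are pointwise independent and $L$ is a polynomial of degree two in $w$ with $L_{ww}>0$. A \emph{trajectory} is a solution with $w\in L^2$ on a compact time interval. It is \emph{optimal} if it minimizes $J$ among all uniformly close trajectories with the same time interval and endpoints.
\end{definition}

Global minimizers are optimal, and so are subarcs of optimal trajectories. A nonholonomic problem satisfying (H) becomes a problem in this sense on each small coordinate box of states.

Let $\mathcal I$ be the ideal generated by $f_1,\dots,f_r$ in the Lie algebra generated by $f_0,\dots,f_r$. Under (H) its values $\mathcal I(x)$ fill $\R^N$. For the dynamic problem this follows from $[\pa/\pa u^I,f_0]=X_I$.

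\subsection{Normal and Abnormal Extremals}

Fix the initial state and let $E(w)$ be the final state. At an optimal control, the Lagrange multiplier rule gives $\nu\,dJ=p\cdot dE$ with $(\nu,p)\ne0$. There are two cases \cite{AS}. If $\nu\neq0$, the trajectory is \emph{normal}: it is the projection of a solution of
\begin{equation}\label{eq:normal}
\dot x=H_\lambda,\qquad \dot\lambda=-H_x,\qquad H(x,\lambda)=\max_w\,\bigl(\lambda\cdot f(x,w)-L(x,w)\bigr).
\end{equation}
If $\nu=0$, it is \emph{abnormal}: it has a lift $\lambda(t)\ne0$, with final value $p$, such that
\begin{equation}\label{eq:abnormal}
\dot\lambda=-\lambda\,\pa_xf(x,w),\qquad \lambda\cdot f_i(x)=0\quad(i=1,\dots,r).
\end{equation}
A trajectory may be both normal and abnormal.

For a nonholonomic problem, write $\lambda_i$ for the value of the covector on $X_i$. Then \eqref{eq:normal} becomes
\[
\dot q=u^IX_I,\qquad \dot\lambda_i=\lambda_j\gamma^j_{Si}u^S+X_iL .
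\]
The $\lambda_\sigma$ are the multipliers of the constraints. The $\lambda_I$ equal $\pa L/\pa u^I$ in the kinematic problem, and $\pa L/\pa u^I-\frac{d}{dt}\,\pa L/\pa a^I$ in the dynamic one. These are the Boltzmann-Hamel equations of \cite[Theorems 3 and 4]{MB}.

\subsection{Counting Equations}

\begin{definition}
A \emph{system of $k$ equations} is
\[
\dot z=Y(z),\qquad x=\pi(z),\qquad z\in Z,
\]
where $Z\subset\R^k$ is connected, open and tame, and $Y,\pi$ are tame and analytic. We write $x(z,t)$ for the \emph{output} of the solution starting at $z$. The system is \emph{admissible} if all its outputs are trajectories. A curve \emph{obeys} a list of systems if every time in some open dense set has a neighborhood on which the curve is an output of a member of the list.
\end{definition}

The control of an admissible system is a tame analytic function of $z$, because the $f_i$ are independent. We write $w(z,t)$ for its value along a solution.

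\begin{definition}
The \emph{jet rank} $e$ of a system is the largest rank attained by the maps $j_\ell=(\pi,Y\pi,\dots,Y^\ell\pi)$, $\ell\ge0$. Its \emph{boundary rank} $\beta$ is the largest rank attained by the maps $z\mapsto(x(z,t_0),x(z,t_1))$. A system of $k$ equations is \emph{minimal} if $\beta=k$.
\end{definition}

By analyticity, a tangent vector killed by every $dj_\ell$ is killed by $\pa_zx(z,t)$ for every $t$. Hence $\beta\le e\le k$. Clearly also $\beta\le2N$. A generic solution of a minimal system is locally determined by its two boundary values. Lower bounds will come from the next lemma.

\begin{lemma}\label{lem:lower}
Suppose that a system of $k$ equations has a nonempty open set $U\subset Z$ on which some $j_\ell$ is an immersion. For each $z\in U$ choose an arc of $x(z,\cdot)$ around $t=0$. These arcs cannot all obey one finite list of systems with fewer than $k$ equations.
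\end{lemma}

\begin{proof}
The $\ell$-jets of the outputs of such a list form a set $\mathcal E$ of zero $k$-dimensional Hausdorff measure. Thus $U\cap j_\ell^{-1}(\mathcal E)$ is Lebesgue null. If all the arcs obeyed the list, every $z\in U$ would reach this set at some rational time. Then $U$ would be a countable union of null sets.
\end{proof}

\subsection{Minimality of the Boltzmann-Hamel Equations}\label{sec:normal}

The argument of this subsection follows Agrachev \cite{Ag}; see \cite{BB} for systems with drift. Take a short arc of a normal extremal, starting at $x_0$, with control $\bar w$ on $[0,T]$. The method of characteristics gives a solution of $S_t+H(x,S_x)=0$ near the arc, with $S_x=\lambda$ along it. Let $w_S(t,x)$ be the maximizing control in $H(x,S_x)$. Completing the square gives
\[
\tilde J(w):=J(w)-S(T,E(w))+S(0,x_0)=\frac12\int_0^TL_{ww}[w-w_S,w-w_S]\,dt .
\]
So short normal arcs are optimal. By Gronwall's inequality, moreover, $\tilde J(w)\ge c\|w-\bar w\|^2$ on a small closed ball $\mathcal B\subset L^2$ around $\bar w$, with $c>0$.

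Now assume $\mathcal I(x)=\R^N$. Along an analytic trajectory, a lift \eqref{eq:abnormal} on a subinterval extends to the whole interval. All subarcs of a normal extremal therefore have the same rank of $dE$. Choose the short arc above so that this rank $\rho$ is largest among all normal extremals in $M$.

Let $w_*$ be close to $\bar w$. For $s>0$, let $w_s$ minimize the weakly lower semicontinuous function $\tilde J(w)+s|E(w)-E(w_*)|^2$ on $\mathcal B$. Comparison with $w_*$ shows that $w_s$ is close to $\bar w$, uniformly in $s$, and that $E(w_s)\to E(w_*)$ as $s\to\infty$. Being an interior minimum, $w_s$ satisfies $dJ=p_s\cdot dE$ for some $p_s$, so it is normal and $\rank dE(w_s)\le\rho$. By continuity the $\rho$-th singular value of $dE(w_s)$ is bounded below. The $p_s$ of least norm is therefore bounded, and so is the corresponding solution of \eqref{eq:normal}. A limit of these solutions joins $x_0$ to $E(w_*)$.

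The points $E(w_*)$ fill a set with nonempty interior. To see this, replace $\bar w$ on a short final interval by an arbitrary control with $|w|\le1$. When $\mathcal I(x)=\R^N$, the set reachable by such controls in a prescribed small time has interior points \cite{SJ}. By Sard's theorem the map $\lambda(0)\mapsto x(T)$ has rank $N$ somewhere, so \eqref{eq:normal} has boundary rank $2N$. With Lemma \ref{lem:lower}, this proves:

\begin{theorem}\label{thm:normal}
Under \textup{(H)}, the Boltzmann-Hamel equations form a minimal system on every coordinate box of states. The normal optimal trajectories in the box obey no finite list of systems with fewer than $2n$ equations in the kinematic problem, or fewer than $4n-2m$ in the dynamic problem.
\end{theorem}

\section{A FINITE LIST OF EQUATIONS}

Here we show that the optimal trajectories of any problem obey a finite list, without regard to the size of its members. The induction is an adaptation of the one in \cite{Su}.

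\subsection{Restriction to Tame Sets}

\begin{lemma}\label{lem:locate}
Let a continuous curve lie in a finite union of tame sets. Then every time in some open dense set has a neighborhood on which the curve lies in just one of them.
\end{lemma}

\begin{proof}
Refine the sets into cells. Any open time interval is covered by their finitely many preimages, which are locally closed. One preimage is dense in a subinterval, and a dense locally closed subset of an interval is open.
\end{proof}

We will often pass to such neighborhoods without comment. This is legitimate because a curve obeys a list as soon as it does so near each time of an open dense set.

\begin{lemma}\label{lem:restrict}
Consider a problem of rank $r$ and a tame set $A\subset M$. There are finitely many connected tame analytic submanifolds $A_1,\dots,A_s\subset A$, each carrying a problem of rank at most $r$, with the following properties.
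\begin{itemize}
\item[(i)] The trajectories on $A_j$ are the original trajectories that lie in $A_j$, with the same cost.
\item[(ii)] The rank on $A_j$ equals $r$ only if $f_0,\dots,f_r$ are all tangent to $A_j$.
\item[(iii)] Every trajectory in $A$ lies in some $A_j$ near each time of an open dense set.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $\dim A$, and may assume by Lemma \ref{lem:locate} that $A$ is a cell. The condition $f(x,w)\in T_xA$ is a linear system for $w$ with tame analytic coefficients. Choose a largest minor of its matrix that is not identically zero, and do the same for the augmented matrix. The zero set $A'$ of their product has smaller dimension and is handled by induction.

If the two minors have different sizes, no trajectory remains in $A\setminus A'$ for an interval of time. Otherwise Cramer's rule gives the solutions on $A\setminus A'$ as $w=w_0(x)+W(x)w'$, with $w_0,W$ tame and analytic and $W$ injective. On each component of $A\setminus A'$, in the coordinates of the cell, this defines a problem with control $w'$. Its rank is $r$ only if every $w$ is a solution.
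\end{proof}

An optimal trajectory lying in $A_j$ is optimal for the problem on $A_j$. The case $r=0$ lets us restrict a system to a tame subset of $Z$. Doing so preserves admissibility and does not raise the boundary rank.

\subsection{Repeating the Multiplier Rule}

Given a problem, define the \emph{lifted problem} on $M\times\R^N$ by adjoining the differential equation in \eqref{eq:abnormal} and keeping the same cost. Its vector fields are the Hamiltonian fields $\vec h_0,\dots,\vec h_r$ of the functions $h_i=\lambda\cdot f_i$. Any lift of an optimal trajectory is optimal, since competitors project to competitors.

We construct the list by induction on $(r,N)$ in lexicographic order. If $r=0$, the state equation is the required system. Let $r\ge1$. Outside the zero set of a suitable minor, $\mathcal I(x)$ has constant dimension and is spanned by finitely many fixed brackets. On that zero set, Lemma \ref{lem:restrict} gives problems with smaller $N$ and rank at most $r$. We may therefore replace $M$ by a component of its complement.

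By the Frobenius theorem there are local coordinates $(x',x'')$ in which $\mathcal I(x)$ is spanned by the $\pa/\pa x'$. Since $[f_0,\mathcal I]\subset\mathcal I$, the equation for $x''$ involves neither $x'$ nor $w$. On a short optimal arc, only the final value of $x'$ is thus a constraint, and we apply the multiplier rule to that constraint alone. If $\nu\ne0$, the arc solves \eqref{eq:normal}, which we put on the list.

If $\nu=0$, we obtain an abnormal lift $\lambda=(\lambda',\lambda'')$ whose final value has $\lambda'\ne0$. The component $\lambda'$ satisfies a homogeneous linear equation of its own, so it never vanishes. The lift is thus an optimal trajectory of the lifted problem, and it lies in the tame set
\[
A=\{(x,\lambda):\ h_1=\dots=h_r=0,\ \ \lambda\notin\mathcal I(x)^\perp\}.
\]
This set does not depend on the local coordinates. Apply Lemma \ref{lem:restrict} to it. If $\vec h_0,\dots,\vec h_r$ were all tangent to some $A_j$, repeated differentiation of $h_1=\dots=h_r=0$ would give $\lambda\in\mathcal I(x)^\perp$ there. Hence every $A_j$ has rank less than $r$. The induction hypothesis supplies a list for each $A_j$, and we project its outputs to $M$. We have proved:

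\begin{proposition}\label{prop:list}
For every problem there is a finite list of admissible systems obeyed by all its optimal trajectories.
\end{proposition}

This construction only bounds the number of equations by $2^rN$.

\section{ELIMINATION OF THE SURPLUS MULTIPLIERS}

We now replace any admissible system by minimal ones, without losing optimal trajectories. There are two kinds of surplus variables. Those that affect the output but not its endpoints account for $e-\beta$, and those that do not affect the output account for $k-e$.

\subsection{Variables That the Endpoints Do Not Detect}

Fix an admissible system with $e>\beta$. Our aim is a nonzero tame analytic function that vanishes wherever the output is optimal. Put
\[
B_t=\pa_zx(z,t),\qquad G(z,t_0,t_1)=\int_{t_0}^{t_1}L\bigl(x(z,t),w(z,t)\bigr)\,dt ,
\]
and consider the four matrices
\[
M_1=B_{t_1},\qquad
M_2=\begin{pmatrix}B_{t_0}\\ B_{t_1}\end{pmatrix},\qquad
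M_3=\begin{pmatrix}M_2\\ \pa_zG\end{pmatrix},\qquad
M_4=\begin{pmatrix}M_2\\ \dot B_{t_0}\end{pmatrix}.
\]
They are analytic on the connected open set of triples $(z,t_0,t_1)$ for which the solution through $z$ exists at both times. For each matrix choose a largest minor that is not identically zero, an empty minor being $1$. Let $\Delta(z,t_0,t_1)$ be the product of the four minors.

The flow need not be tame. However, the Taylor coefficients of $\Delta$ at $t_0=t_1=0$ are tame functions of $z$, since they are polynomials in the first derivatives of the functions $Y^\ell\pi$ and $Y^\ell(L(\pi,w))$. One of these coefficients is not identically zero. Let $c(z)$ be its product with a nonzero $e\times e$ minor of some $dj_\ell$.

Suppose that $c(z_0)\ne0$ and that $x(z_0,\cdot)$ is optimal on an interval around $0$. Choose $t_0<t_1$ inside this interval with $\Delta(z_0,t_0,t_1)\ne0$. Near this triple all four matrices have constant rank, and $\rank M_2=\beta$. The set
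\[
F_0=\{z\text{ near }z_0:\ x(z,t_0)=x(z_0,t_0),\ x(z,t_1)=x(z_0,t_1)\}
\]
is therefore a manifold with tangent space $\ker M_2$. We reach a contradiction in three steps.

\emph{Step 1. The endpoints determine the cost.} By optimality, $G(\cdot,t_0,t_1)$ has a local minimum on $F_0$ at $z_0$. So $\pa_zG$ vanishes on $\ker M_2$ there, which means $\rank M_3=\beta$. As this rank is locally constant,
\begin{equation}\label{eq:cost}
\pa_zG=0\quad\text{on }\ker M_2\quad\text{at all triples near }(z_0,t_0,t_1).
\end{equation}

\emph{Step 2. The endpoints do not determine the initial control.} Suppose that $\rank M_4=\beta$. Keep $z=z_0$ fixed and let $t$ vary near $t_0$. The spaces $K_t=\ker B_t\cap\ker B_{t_1}$ have constant dimension $k-\beta$, and $\dot B_tK_t=0$. Any smooth section $v(t)\in K_t$ then satisfies
\[
B_t\dot v=-\dot B_tv=0,\qquad B_{t_1}\dot v=0 .
\]
Thus $\dot v\in K_t$, and $K_t$ is a constant subspace $K$. By analyticity $B_tK=0$ for all $t$. Differentiating at $t=0$ gives $dj_\ell(z_0)K=0$ for all $\ell$. Since $c(z_0)\ne0$, this implies $e\le\beta$, contrary to our assumption.

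Hence $\rank M_4>\beta$, and $\dot x(z,t_0)$ has nonzero derivative along $F_0$ at $z_0$. So there are points $z_1\in F_0$, arbitrarily close to $z_0$, with $w(z_1,t_0)\ne w(z_0,t_0)$.

\emph{Step 3. Averaging lowers the cost.} Let $F_1$ be the manifold of those $z$ near $z_0$ for which $x(z,t_1)=x(z_0,t_1)$. Its tangent space is $\ker M_1$. Define
\[
\Theta(t,z)=(t,x(z,t))\qquad\text{for }(t,z)\in\R\times F_1\text{ near }(t_0,z_0).
\]
The kernel of $d\Theta$ is $\{0\}\times\ker M_2(z,t,t_1)$, which has constant dimension. On a suitable neighborhood, $\Theta$ is therefore a submersion with connected fibers onto a submanifold $\Sigma\subset\R\times M$. By \eqref{eq:cost} the remaining cost is constant on these fibers, so
\[
G(z,t,t_1)=V(\Theta(t,z))
\]
for an analytic function $V$ on $\Sigma$. Differentiate in $t$. With $x=x(z,t)$ and $w=w(z,t)$ we find
\begin{equation}\label{eq:HJ}
(1,f(x,w))\in T_{(t,x)}\Sigma,\qquad dV\bigl(1,f(x,w)\bigr)+L(x,w)=0 .
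\end{equation}

Take $z_1$ from Step 2, with $(t_0,z_1)$ in this neighborhood. The points $(t_0,z_0)$ and $(t_0,z_1)$ have the same image $P\in\Sigma$. Local sections of $\Theta$ through them define analytic feedbacks $w_0(t,x)$ and $w_1(t,x)$ on $\Sigma$ near $P$. Both satisfy \eqref{eq:HJ}, and they differ at $P$. Put $\hat w=(w_0+w_1)/2$. Since $f$ is affine in $w$, the field $(1,f(x,\hat w))$ is tangent to $\Sigma$. Since $L$ is strictly convex,
\[
dV\bigl(1,f(x,\hat w)\bigr)+L(x,\hat w)<0\qquad\text{near }P .
\]
Follow this field from $P$ for a short time $\varepsilon$. We arrive at a point $\Theta(t_0+\varepsilon,z_\varepsilon)$ with $z_\varepsilon\in F_1$, where $z_\varepsilon\to z_0$ as $\varepsilon\to0$. Then follow $x(z_\varepsilon,\cdot)$ until time $t_1$. This trajectory has the endpoints of $x(z_0,\cdot)$ and is uniformly close to it. Its cost is strictly less than $V(P)=G(z_0,t_0,t_1)$, which contradicts optimality. The outcome is:

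\begin{theorem}\label{thm:key}
If the jet rank of an admissible system exceeds its boundary rank, then some nonzero tame analytic function on $Z$ vanishes along every solution arc whose output is optimal.
\end{theorem}

\subsection{Variables That the Output Does Not Detect}

The next lemma is a tame form of the observability reduction of \cite{HK}.

\begin{lemma}\label{lem:quotient}
Consider an admissible system of $k$ equations with jet rank $e$. There are a closed tame set $Z_0\subset Z$ of dimension less than $k$ and a finite list of admissible systems with at most $e$ equations, such that the output of every solution in $Z\setminus Z_0$ obeys the list.
\end{lemma}

\begin{proof}
Choose $e$ components $\varphi=(\varphi^1,\dots,\varphi^e)$ of some $j_\ell$ whose differentials are independent outside such a set $Z_0$. The map $(\varphi,Y\varphi,\pi)$ consists of components of $j_{\ell+1}$, so it has rank exactly $e$ on $Z\setminus Z_0$. There, $(Y\varphi,\pi)$ is locally a function of $\varphi$. The image of $Z\setminus Z_0$ under this map thus has countable fibers over $\R^e$. It is therefore a finite union of graphs of tame analytic maps $(Y',\pi')$ over cells $C\subset\R^e$.

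By Lemma \ref{lem:locate}, near each time of an open dense set, $z'=\varphi(z(t))$ stays in one cell and satisfies $\dot z'=Y'(z')$ and $x=\pi'(z')$. Applying the coordinate projection of $C$ turns this into a system of $\dim C\le e$ equations. To make it admissible, restrict it by Lemma \ref{lem:restrict} to the tame set where the velocity of the output has the form $f(x,w)$.
\end{proof}

We can now treat any admissible system by induction on $k$. If $e>\beta$, restrict the system to the zero set of the function in Theorem \ref{thm:key}. If $e=\beta<k$, apply Lemma \ref{lem:quotient} and also restrict the system to $Z_0$. In both cases every optimal output obeys the resulting list. Its members have fewer than $k$ equations and boundary rank at most $\beta$, so the induction hypothesis applies to them. In the remaining case $\beta=k$, and the system is already minimal. This establishes:

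\begin{theorem}\label{thm:reduce}
The optimal outputs of an admissible system of boundary rank $\beta$ obey a finite list of minimal admissible systems, each with at most $\beta$ equations.
\end{theorem}

Combining this with Lemma \ref{lem:restrict}, Proposition \ref{prop:list} and the inequality $\beta\le2N$, we obtain a result that needs no bracket condition.

\begin{corollary}\label{cor:general}
The optimal trajectories of any problem with $N$ states obey a finite list of minimal admissible systems, each with at most $2N$ equations. The same holds if trajectories and competitors are confined to a given tame set of states.
\end{corollary}

In particular, on a coordinate box the count $4n-2m$ survives underactuation and tame obstacles.

\section{KINEMATIC OPTIMAL CONTROL}

For abnormal trajectories of nonholonomic systems the bound $2N$ can be improved. We first find the improvement in the kinematic problem, and then work two examples which show that it is exact.

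\subsection{Theory}\label{sec:kin}

Assume (H), and cover a compact set of states by finitely many coordinate boxes. Over each box, apply Lemma \ref{lem:restrict} and Proposition \ref{prop:list} to the lifted problem on the set
\[
\{(q,\lambda):\ \lambda\ne0,\ \ h_I=\lambda\cdot X_I=0\text{ for all }I\}.
\]
The lifts of abnormal optimal trajectories obey the resulting list, and every output of this list is an abnormal lift. By Theorem \ref{thm:reduce}, it remains to bound the boundary rank of the output $q$ for each member. We use the symplectic description of abnormal lifts \cite{Hs}; a related codimension three estimate, for the open stratum of the annihilator, appears in \cite{BPR}.

Enlarge the family by a scale factor $s>0$, and put $\chi_t(z,s)=(q(z,t),s\lambda(z,t))\in T^*Q$. Then
\begin{equation}\label{eq:char}
\dot\chi_t=u^I\vec h_I(\chi_t),\qquad h_I\circ\chi_t=0 .
\end{equation}
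Let $\omega$ be the symplectic form. The one-form $\omega(\dot\chi_t,\cdot)=\pm u^Idh_I$ vanishes on all vectors tangent to the family. By Cartan's formula, $\varpi=\chi_t^*\omega$ is independent of $t$.

Fix $t_0,t_1$ and an open set of parameters on which the boundary rank is attained. Shrink this set until $\varpi$, $\chi_{t_0}$, $\chi_{t_1}$ and the pair $(\chi_{t_0},\chi_{t_1})$ have constant ranks, and the three maps have submanifolds as images. Let $S_0,S_1$ be the images of $\chi_{t_0},\chi_{t_1}$. If $\varpi$ has rank $2p$, then so does the restriction of $\omega$ to each $S_j$. Let $k_j$ be the dimension of its kernel $TS_j\cap TS_j^\omega$. The kernel of $\varpi$ has codimension $2p$ and is mapped into the product of these two kernels. Therefore
\[
\rank(\chi_{t_0},\chi_{t_1})\le2p+k_0+k_1 .
\]

The fields $\vec h_I$ lie in $TS_j^\omega$, because the $h_I$ vanish on $S_j$. They cannot all be tangent to an open part of $S_j$, for then $\lambda$ would annihilate all brackets of the $X_I$, contrary to (H). After shrinking once more, some $\vec h_I$ is nowhere tangent to $S_j$. The quotient
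\[
TS_j^\omega/(TS_j\cap TS_j^\omega),\qquad\text{of dimension}\quad 2(n-p-k_j),
\]
is thus nonzero. So $p+k_j\le n-1$ for $j=0,1$, and
\begin{equation}\label{eq:pair}
\rank(\chi_{t_0},\chi_{t_1})\le2n-2 .
\end{equation}
Varying $s$ changes $\chi$ without changing $q$. The boundary rank of the output $q$ is therefore at most $2n-3$, and Theorem \ref{thm:reduce} gives our first main result.

\begin{theorem}\label{thm:kin}
Consider a kinematic problem satisfying \textup{(H)} and a compact set $K\subset Q$. There is a finite list of minimal admissible systems, each with at most $2n-3$ equations, obeyed by every abnormal optimal trajectory in $K$. Thus every optimal trajectory in $K$ either solves the $2n$ Boltzmann-Hamel equations on its whole time interval or obeys this list. If $Q=\R^n$ and $X_I,L$ are polynomial, one semialgebraic list serves on all of $Q$.
\end{theorem}

On a group the coordinates can be eliminated. Consider a Carnot group of dimension $n$, with a left-invariant orthonormal frame $X_I$ and $L=\frac12|u|^2$. The data are polynomial in exponential coordinates. Let $\mathcal E$ be the closure of the set of values of $(q,u,\dot u,\dots,u^{(n-3)})$ on the list. It is semialgebraic of dimension at most $2n-3$. By continuity, it contains these values for every abnormal minimizer on every interval where $u$ is $C^{n-3}$. Some fiber of $\mathcal E$ over $Q$ has dimension at most $n-3$, and left translation moves any point of a minimizer to that fiber without changing $u$. For each $I$, the projection of the fiber to the $n-2$ derivatives of $u^I$ lies in an algebraic hypersurface. Hence:

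\begin{corollary}
For each nonabelian Carnot group of dimension $n$ there is one nonzero polynomial $P$ with the following property. Each control $u^I$ of each constant speed abnormal length minimizer satisfies
\[
P\Bigl(u^I,\frac{du^I}{dt},\dots,\frac{d^{n-3}u^I}{dt^{n-3}}\Bigr)=0
\]
on every interval where $u$ is $C^{n-3}$, and in particular on an open dense set of times.
\end{corollary}

\subsection{Kinematic Optimal Control of the Falling Rolling Disc}

We take the model and the cost of \cite{MB}. The coordinates are the Euler angles $(\phi,\theta,\psi)$, with $0<\theta<\pi$, and the contact point $(x,y)$. For a disc of radius $R$ the constraints are $\dot x+R\dot\psi\cos\phi=0$ and $\dot y+R\dot\psi\sin\phi=0$. The controls are
\[
u_1=\dot\phi\sin\theta,\qquad u_2=\dot\theta,\qquad u_3=\dot\psi+\dot\phi\cos\theta,
\]
and $L=\frac12(u_1^2+u_2^2+u_3^2)$. The multipliers $\mu_4,\mu_5$ of the constraints are constant. With $g(\phi)=R(\mu_5\cos\phi-\mu_4\sin\phi)$, the multiplier rule for $\phi$ and $\psi$ reads
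\begin{equation}\label{eq:disc}
\nu\frac{d}{dt}(\dot\phi+\dot\psi\cos\theta)=g(\phi)\dot\psi,\qquad
\nu\frac{d}{dt}(\dot\psi+\dot\phi\cos\theta)=-g(\phi)\dot\phi .
\end{equation}
Setting $\nu=0$, we see that the abnormal motions are exactly those with constant $\phi$. The functions $\theta(t)$ and $\psi(t)$ remain arbitrary. Minimizing among these motions gives $2n-3=7$ equations:
\begin{equation}\label{eq:seven}
\dot\phi=0,\quad\dot\theta=u_2,\quad\dot\psi=u_3,\quad\dot x=-Ru_3\cos\phi,\quad\dot y=-Ru_3\sin\phi,\quad\dot u_2=\dot u_3=0 .
\end{equation}
The disc rolls along a line while tilting at a constant rate. If $u_2u_3\ne0$, this motion is not normal, since the first equation of \eqref{eq:disc} would make $u_2u_3\sin\theta$ constant.

Its short arcs are nevertheless global minimizers, as we now check by the method of \cite{LS}. After rotating the plane and rescaling or reversing time, we may assume that $\phi=0$ and that the control $\bar u=(0,\bar u_2,\bar u_3)$ is a unit vector with $\bar u_3>0$. Let the arc have small length $\ell_0$. Take a unit speed competitor of length $\ell\le\ell_0$, and put $\delta=\max|\phi|$ along it. Below, $c$ and $C$ are positive constants independent of $\ell_0$. Integration by parts gives
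\begin{equation}\label{eq:calib}
\frac12\int_0^\ell|u-\bar u|^2dt=\ell-\ell_0-\bar u_3\int\phi\sin\theta\,d\theta\le\delta\ell .
\end{equation}
The quantity $x+R\psi$ has the same value at both ends, so $\int(1-\cos\phi)\dot\psi\,dt=0$. Also $\dot\psi=u_3-u_1\cot\theta\ge\bar u_3/2-C|u-\bar u|^2$. Hence
\[
c\,\delta^3\le\int_0^\ell(1-\cos\phi)\,dt\le C\delta^2\int_0^\ell|u-\bar u|^2dt\le C\delta^3\ell .
\]
The first inequality holds because $|\phi|$ is uniformly Lipschitz and rises from $0$ to $\delta$. For small $\ell_0$ we conclude that $\delta=0$, and then \eqref{eq:calib} gives $u=\bar u$ and $\ell=\ell_0$. In summary:

\begin{proposition}
Every optimal motion of the falling rolling disc solves either the ten Boltzmann-Hamel equations or the seven equations \eqref{eq:seven}. Short arcs of solutions of \eqref{eq:seven} with $u_2u_3\ne0$ are optimal and do not solve the Boltzmann-Hamel equations.
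\end{proposition}

\subsection{Kinematic Optimal Control of the Monge Systems}\label{sec:monge}

Let $m\ge1$ and $r=n-m\ge2$, and put $k=m-1$. On $\R^n$ take coordinates $\xi,y_0,\dots,y_k,\zeta$ and $v\in\R^{r-2}$, subject to the $m$ constraints
\[
dy_j=y_{j+1}\,d\xi\quad(0\le j<k),\qquad d\zeta=y_k^2\,d\xi .
\]
For $r=2$ this is the model studied in \cite{DZ}. Let $X=\pa_\xi+\sum_{j<k}y_{j+1}\pa_{y_j}+y_k^2\pa_\zeta$. The constraints are bracket generating, since $[\pa_{y_k},[\pa_{y_k},X]]=2\pa_\zeta$ and $[\pa_{y_j},X]=\pa_{y_{j-1}}$ modulo $\pa_\zeta$ for $j\ge1$. Put $\eta=y_k+\xi^{k+2}$, take $(\dot\xi,\dot\eta,\dot v)$ as the free quasi-velocities, and let $L=\frac12(\dot\xi^2+\dot\eta^2+|\dot v|^2)$.

Let $P$ be a polynomial of degree less than $k$, with $P=0$ if $k=0$. Integrating by parts $k$ times produces a function $F_P$, equal to $\zeta$ plus a function of $\xi,y_0,\dots,y_{k-1}$, such that
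\begin{equation}\label{eq:FP}
dF_P=(y_k-P(\xi))^2\,d\xi
\end{equation}
along every trajectory. A trajectory with $y_k=P(\xi)$ is therefore abnormal, with lift $\lambda=dF_P$. It runs on the cylinder $\eta=h(\xi)$, where $h=P+\xi^{k+2}$.

Impose the Euler-Lagrange equations of $L$ on this cylinder. The resulting system has as variables the $k$ coefficients of $P$, the $k+1$ coordinates $y_0,\dots,y_{k-1},\zeta$, and the $2(r-1)$ quantities $\xi,v,\dot\xi,\dot v$. Their number is $2k+2r-1=2n-3$. Where $\dot\xi>0$ they are all smooth functions of a jet of the output, so some $j_\ell$ is an immersion there.

Short arcs with $\dot\xi>0$ are optimal. Indeed, Liu and Sussmann \cite{LS} proved that a nonconstant, constant speed abnormal curve of a rank two distribution is locally minimizing, for every metric, if its lift annihilates the brackets of length two but not all those of length three. Here
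\[
\lambda\cdot[\pa_{y_k},X]=2(y_k-P)=0,\qquad \lambda\cdot[\pa_{y_k},[\pa_{y_k},X]]=2 .
\]
The coordinate $v$ moves linearly and minimizes its own term of the cost.

These arcs are not normal. The endpoint conditions on $y_0,\dots,y_{k-1},\zeta$ amount to prescribing $\int y_k^2d\xi$ and $\int\xi^jy_k\,d\xi$ for $j<k$. Varying $\eta$ shows that a normal trajectory with $y_k=P(\xi)$ satisfies
\begin{equation}\label{eq:poly}
\ddot\eta=\tilde P(\xi)\,\dot\xi
\end{equation}
for a polynomial $\tilde P$ of degree less than $k$. On our arcs, $\ddot\eta/\dot\xi$ is a nonzero multiple of $h''(1+h'^2)^{-3/2}$. This function is nonzero and tends to zero at infinity, so it is not a polynomial. Lemma \ref{lem:lower} now gives:

\begin{proposition}\label{prop:sharpkin}
For all $m\ge1$ and $n\ge m+2$ there is a polynomial kinematic problem satisfying \textup{(H)} whose non-normal optimal trajectories, in a suitable compact set, obey no finite list of systems with fewer than $2n-3$ equations.
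\end{proposition}

\section{DYNAMIC OPTIMAL CONTROL}

We turn to force controls, where two further equations are saved. After showing that this count is also exact, we examine the role of the exceptional times.

\subsection{Theory}

Assume (H), and write the covector of the state $(q,u)$ as $(\lambda,\kappa)$. The control fields are the $\pa/\pa u^I$, so \eqref{eq:abnormal} gives $\kappa=0$. The adjoint equation $\dot\kappa_I=-\lambda\cdot X_I$ then gives $h_I=0$, and $\lambda\ne0$. Thus $(q,\lambda)$ is a kinematic abnormal lift with control $u$; compare \cite{BM}.

Construct a list of systems for these lifts as in \S\ref{sec:kin}. The derivation of \eqref{eq:pair} applies without change, on an open set where the boundary rank of the new output $(q,u)$ is attained. Since the system is autonomous, $\dot\chi_{t_j}=d\chi_{t_j}(Y)$ is tangent to $S_j$. By \eqref{eq:char}, $u(t_j)$ therefore belongs to the subspace
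\[
\{u\in\R^{n-m}:\ u^I\vec h_I\in TS_j\}.
\]
This subspace is proper, as some $\vec h_I$ is nowhere tangent to $S_j$. After shrinking, its dimension is constant. The map $(\chi_{t_0},u(t_0),\chi_{t_1},u(t_1))$ thus takes values in a vector bundle of rank at most $2(n-m-1)$ over a manifold of dimension at most $2n-2$. The scale factor $s$ again does not affect the output. So the boundary rank is at most
\[
(2n-2)+2(n-m-1)-1=4n-2m-5 .
\]
Theorem \ref{thm:reduce} now yields our second main result.

\begin{theorem}\label{thm:dyn}
Consider a dynamic problem satisfying \textup{(H)} and a compact set $K$ of states. There is a finite list of minimal admissible systems, each with at most $4n-2m-5$ equations, obeyed by every abnormal optimal trajectory in $K$. Thus every optimal trajectory in $K$ either solves the $4n-2m$ Boltzmann-Hamel equations on its whole time interval or obeys this list. If $Q=\R^n$ and $X_I,L$ are polynomial, one semialgebraic list serves for all states.
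\end{theorem}

\subsection{Dynamic Optimal Control of the Monge Systems}\label{sec:mongedyn}

Give the system of \S\ref{sec:monge} the kinetic energy $\frac12\sum_i(u^i)^2$ and no potential. The free quasi-velocities are derivatives of coordinates, so $\gamma^I_{jl}=0$. The equations of motion then say that the forces equal $(\ddot\xi,\ddot\eta,\ddot v)$. Take $L=\frac12(\ddot\xi^2+\ddot\eta^2+|\ddot v|^2)$. The Euler-Lagrange equations on the cylinder $\eta=h(\xi)$ are
\begin{equation}\label{eq:ELdyn}
\xi^{(4)}+h'(\xi)\,\eta^{(4)}=0,\qquad v^{(4)}=0 .
\end{equation}
The system now has $2k+1+4(r-1)=4n-2m-5$ variables, and some $j_\ell$ is again an immersion where $\dot\xi>0$.

Consider a short arc with $\dot\xi>0$. A competitor that is uniformly close in the state $(q,u)$ also has $\dot\xi>0$. Since $F_P$ has equal values at the two ends, \eqref{eq:FP} confines the competitor to the same cylinder. The arc is a normal extremal of the problem on the cylinder, and so it is optimal by \S\ref{sec:normal}.

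If the arc were normal for the full problem, then as in \eqref{eq:poly} it would satisfy $\eta^{(4)}=\tilde P(\xi)\dot\xi$. By analyticity this identity would hold along the whole solution of \eqref{eq:ELdyn}. At a point with $\dot\xi=0$, however, \eqref{eq:ELdyn} gives
\[
(1+h'^2)\,\eta^{(4)}=3h''\ddot\xi^{\,2},
\]
and this need not vanish. So the analytic function $(\dot\xi^{-1}d/dt)^k(\eta^{(4)}/\dot\xi)$ is not identically zero on the half space $\dot\xi>0$. No arc through a point where it is nonzero is normal. Applying Lemma \ref{lem:lower} to this open set, we obtain:

\begin{proposition}\label{prop:sharpdyn}
For all $m\ge1$ and $n\ge m+2$ there is a polynomial dynamic problem satisfying \textup{(H)} whose non-normal optimal trajectories, in a suitable compact set, obey no finite list of systems with fewer than $4n-2m-5$ equations.
\end{proposition}

\subsection{Dynamic Optimal Control with Infinitely Many Switches}

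For trajectories that are analytic throughout, the counts above are global. Let $\mathcal F$ be a set of analytic optimal trajectories on $[0,T]$, compact in the uniform topology. Its members lie in a compact set of states, so they obey one finite list. Choose a system on the list, a closed interval with rational ends, and a closed rational ball of initial values whose solutions exist on that interval. Their outputs form a Lipschitz image of the ball. The members of $\mathcal F$ that restrict to one of these outputs form a compact set, on which restriction is injective by analyticity. Countably many such compact sets cover $\mathcal F$. Topological dimension is at most Hausdorff dimension, and it is not raised by countable unions of closed sets \cite{HW}. This proves:

\begin{corollary}
Under \textup{(H)}, a compact set of analytic optimal trajectories on $[0,T]$ has topological dimension at most $2n$ in the kinematic problem and at most $4n-2m$ in the dynamic problem. If its members are abnormal, the bounds are $2n-3$ and $4n-2m-5$.
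\end{corollary}

Without analyticity of the trajectories no finite bound holds in general, as the following dynamic example shows. Take real coordinates $\xi,\zeta$ and complex coordinates $b,c,y$, subject to
\[
dc=\xi\,db-(3+\mathrm i)\,b\,d\xi,\qquad
d\zeta=\Bigl(|c|^2+\bigl(|y|^2-(\operatorname{Re}b)^4\bigr)^2\Bigr)d\xi .
\]
Here $n=8$ and $m=3$. Four brackets of $\pa/\pa\operatorname{Re}y$ with the $\xi$ field give $24\,\pa_\zeta$. The brackets of the two $b$ fields with the $\xi$ field span the $c$ directions modulo $\pa_\zeta$. So the constraints are bracket generating. As in \S\ref{sec:mongedyn}, take the force cost $L=\frac12(\ddot\xi^2+|\ddot b|^2+|\ddot y|^2)$.

Prescribe the boundary states on $[0,T]$ of the trajectory
\[
\xi=t,\qquad b=t^{3+\mathrm i},\qquad y=t^6\cos^2(\log t),\qquad c=\zeta=0 .
\]
Its cost is $O(T^3)$. A global minimizer exists, because a minimizing sequence $(\xi,b,y)$ is bounded in $H^2$ and the endpoint conditions pass to $C^1$ limits. For small $T$, the bound on $\int\ddot\xi^2dt$ forces $\dot\xi>0$ along the minimizer. Then $\zeta(T)=0$ implies $c=0$ and $|y|=(\operatorname{Re}b)^2$. With the final value of $b$, this gives
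\[
b=\xi^{3+\mathrm i},\qquad |y|=\xi^6\cos^2(\log\xi).
\]
Thus $y=\dot y=0$ at a sequence of times decreasing to $0$, and $y\ne0$ between them. On each interval between consecutive such times, multiply $y$ by its own complex number of modulus one. The result is still a trajectory, with the same endpoints and the same cost. It depends continuously and injectively on the sequence of factors. We conclude:

\begin{proposition}
There is a polynomial dynamic problem satisfying \textup{(H)} in which the global minimizers between two fixed states contain a homeomorphic copy of the infinite torus $(S^1)^{\mathbb N}$.
\end{proposition}

\section{CONCLUSIONS}

We have counted the equations needed by all optimal trajectories of an analytic, bracket-generating nonholonomic system with a strictly convex quadratic cost. The normal trajectories need exactly the $2n$ or $4n-2m$ equations of Maruskin and Bloch. On a compact set of states, the abnormal ones obey finitely many further systems, with at most $2n-3$ equations for kinematic control and at most $4n-2m-5$ for dynamic control. These savings of three and five equations cannot be increased in general, for any $n$ and $m$. Repeated use of the multiplier rule introduces many more variables, but strict convexity leaves only as many as the boundary conditions detect.

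The new systems are necessary conditions. They hold locally on an open dense set of times, and we make no claim about the size of its complement. At the exceptional times a trajectory can make new choices, and the last example shows that there can be infinitely many of them.

\end{document}
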